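# HORN CARDINALITY RULES WITH FEW NEW VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many new variables are needed to rewrite the rule "if at least $k$ of $m$ propositions are true, then $y$ is true" as polynomially many ordinary Horn clauses. For each fixed $\varepsilon>0$, $O(km^{\varepsilon})$ are enough, with the degree of the polynomial depending on $\varepsilon$. When $k\le m^{\theta}$ for a fixed $\theta<1$, $\Omega(k)$ are necessary. We also show that $o(m)$ new variables are enough for every $k$. For $k=\lceil m/2\rceil$ the number needed lies between $\Omega(m/\log m)$ and $O(m/(\log m)^{1/40})$.

## 1 Introduction

A logical model written in Horn clauses can be tested for consistency by forward chaining or by linear programming. It is therefore useful to be able to translate richer rules into Horn clauses. Hooker and Yan [9] studied the *Horn cardinality rule*

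$$(x_1,\ldots,x_m)_k\Rightarrow y, \tag{1}$$

which makes $y$ true whenever at least $k$ antecedents are true. We take $m\ge2$ and $1\le k\le m$.

They showed that a conjunctive normal form (CNF) for (1) in the original variables needs $\binom mk$ clauses. They also gave a CNF of polynomial length, which has $m(k-1)$ new variables and is not Horn. We want to know how far their lower bound extends when new variables are allowed and the clauses must remain Horn.

The obstacle is that forward chaining only changes variables from false to true. A count from $0$ to $k$ therefore occupies $k$ variables rather than $\log k$, and the usual translations keep many such counts. Nevertheless, we prove the following about Horn formulas for (1) with $s$ new variables and $M$ clauses.

* Always $M^{s+1}\ge\binom mk$ (Theorem 1).
* For each $\varepsilon>0$, one can have $M\le m^{C(\varepsilon)}$ and $s=O_\varepsilon(km^\varepsilon)$ (Theorem 2).
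* For $\log m\le w\le m$, one can have $M=2^{O(w)}$ and $s=O(m/w^{1/40})$ (Theorem 3).

If $k=\lceil m^\theta\rceil$ with $0<\theta<1$, the first two results determine the exponent of the number of new variables needed for polynomial length: it is $\theta$. If $k=\lceil m/2\rceil$, the third gives polynomial length with far fewer new variables than a single count from $0$ to $k$ would occupy. The constructions involve random choices and large exponents, and we make no practical claim for them.

There is a large literature on such translations. The sequential counter of Sinz [16], the totalizer of Bailleux and Boufkhad [3] and the networks of Asín *et al.* [2] all have Horn versions. For large $k$, the best bound we know from these methods is $O(m\log k)$ new variables (see also [11]). Ben-Haim *et al.* [4] use perfect hashing, which saves variables when $k$ is small. But if the antecedents enter only through fixed disjunctions, these must form a superimposed code, and so there are $\Omega(\min\{m,k^2\})$ of them [7]. Krapivin, Przybocki and Subercaseaux [11] obtain $O((km^2)^{1/3})$ new variables and linearly many clauses in general CNF, giving up propagation completeness. We know of no earlier Horn translation of polynomial length with $o(m)$ new variables for $\sqrt m\le k\le m/2$.

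For general CNF, Emdin *et al.* [8] proved lower bounds that trade new variables against clauses. The circuits of Lecomte and Ramakrishnan [13] give $O(\sqrt m)$ new variables and $2^{O(\sqrt m)}$ clauses, which are not Horn. Our Theorem 1 is an elementary Horn counterpart of the bounds in [8]. Our main results are the two constructions.

These use several familiar tools: superimposed codes [10] read as in a count-min sketch [6], prefix sums on a tree [12], repeated hashing [5], and an approximate halver [1] that sorts, shuffles and sorts again, in the spirit of [14]. The new ingredient is a monotone way to remove exactly $K$ true antecedents from a long list with few new variables. A compressed table gives wrong answers when it is overloaded. We choose the order of removal so that, when this happens, the answers we use are still correct.

Section 2 gives the lower bound and our notation. Section 3 describes the removal step and proves Theorem 2. Section 4 proves Theorem 3, and Section 5 lists open questions.

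## 2 Horn CNF with New Variables

A *Horn conversion* of (1) is a Horn CNF $F(x,y,z)$ such that a 0-1 point $(x,y)$ satisfies (1) exactly when $F(x,y,z)$ holds for some $z$. We write $|x|=\sum x_i$ and $a^+=\max(a,0)$, and $[P]$ for the truth value of $P$. Logarithms have base 2.

**Theorem 1** *A Horn conversion of (1) with $s$ new variables has at least $\binom mk^{1/(s+1)}$ clauses.*

*Proof:* Let $X$ be a set of $k$ antecedents. Make these true, and make $y$ and the other antecedents false. What remains of $F$ is an unsatisfiable Horn formula in $z$. Forward chaining refutes it with at most $s+1$ clauses: one for each variable derived, and one that is violated.

Let $X'$ be the set of antecedents that occur negated in the corresponding clauses of $F$. Then $X'\subseteq X$, and no member of $X$ occurs positively in these clauses. So the same refutation works when only $X'$ is made true, which forces $X'=X$. Hence $X$ is determined by a list of $s+1$ clauses, with repetitions allowed. □

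For the upper bounds we use *programs*. A program is a list of new variables, each standing for a nondecreasing Boolean function of $x$. To *name* a function is to append it to the list.

A function has *DNF size* at most $A$ if it equals, for all $x$, a fixed disjunction of at most $A$ conjunctions of unnegated variables, taken from $x$ and the program. *CNF size* is defined in the same way, with conjunction and disjunction exchanged. The *two-sided size* is the larger of the two. Constants have size at most 1. The size of a program variable always refers to the variables before it.

Suppose that a program has $s$ variables, and that they and $[\,|x|\ge k\,]$ have DNF size at most $A$. For each term of each DNF, write the Horn clause saying that the term implies the variable being defined, or implies $y$ in the case of $[\,|x|\ge k\,]$. The intended values satisfy these clauses. By induction along the list, every satisfying assignment is at least as large as the intended one. So we have a Horn conversion with $s$ new variables and at most $(s+1)A$ clauses.

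A *counter of range $B$* is a nondecreasing function $r$ of $x$ with values in $\{0,\ldots,B\}$. Its *digits* are $[r\ge t]$ for $1\le t\le B$, and its size, of any kind, is the largest size of a digit. We use three facts.

*Arithmetic.* Passing from $r$ to $\min(r,K)$ or $(r-K)^+$ does not increase size. If $r$ has range $B$ and $r'$ is any counter, then

$$[r+r'\ge t]=\bigvee_{i=0}^B\big([r\ge i]\wedge[r'\ge t-i]\big)=\bigwedge_{i=0}^B\big([r\ge i+1]\vee[r'\ge t-i]\big). \tag{2}$$

So the size of $r+r'$ is at most $B+1$ times the product of the two sizes.

*Two levels suffice.* A nondecreasing Boolean function that is 0 when $|x|=k-1$ and 1 when $|x|=k$ equals $[\,|x|\ge k\,]$.

*Duality.* Let $f^*(x)=1-f(\mathbf 1-x)$. Replacing every function of a program by its dual exchanges DNF and CNF sizes.

## 3 Conversion of Rules with a Small Threshold

We begin with a table that stores many counters, provided that few of them are in use at once.

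**Lemma 1** *Let $L=2^h\ge2$ and $T=2(K+1)^2h$. For at most $L$ indices $j$, let $c_j$ and $g_j$ be counters of range $1$ and $K$, respectively. With $KT$ new variables we can obtain counters $\hat g_j$ of range $K$, DNF size $1$ and CNF size at most $T$, such that whenever $c_j=1$,*

$$\hat g_j\ge g_j,\qquad\text{with equality if }\textstyle\sum_i c_i\le K .$$

*Each new variable has the following form, for some set $Q$ of indices and some $t$:*

$$\bigvee_{\substack{i,j\in Q\\ i\ne j}}(c_i\wedge c_j)\vee\bigvee_{j\in Q}\big(c_j\wedge[g_j\ge t]\big)\;=\;\Big(\bigvee_{j\in Q}c_j\Big)\wedge\bigwedge_{j\in Q}\Big([g_j\ge t]\vee\bigvee_{i\in Q\setminus\{j\}}c_i\Big). \tag{3}$$

*Proof:* Choose $T$ random sets $Q$, including each index independently with probability $1/(K+1)$. Given $j$ and a set $J$ of at most $K$ other indices, a set $Q$ contains $j$ and misses $J$ with probability at least $1/(e(K+1))$. There are at most $L^{K+1}$ pairs $(j,J)$, and

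$$L^{K+1}\exp\!\big(-T/(e(K+1))\big)<1,$$

because $\ln2<2/e$. So we can fix $T$ sets that serve every pair.

Let $z_Q$ be $0$ if no $j\in Q$ has $c_j=1$. Let it be $g_j$ if $j$ is the only such index, and $K$ if there are several. Checking these three cases shows that both sides of (3) equal $[z_Q\ge t]$. Name these digits and put

$$\hat g_j=\min_{Q\ni j}z_Q .$$

Each digit of $\hat g_j$ is a conjunction of at most $T$ variables. If $c_j=1$, then $z_Q\ge g_j$ for all $Q\ni j$. If also $\sum c_i\le K$, some $Q\ni j$ contains no other $i$ with $c_i=1$, and then $z_Q=g_j$. □

We now define the removal step. Let $r_1,\ldots,r_L$ be counters of range $B\le K$, with sum $S$. Add zero counters so that $L=2^h\ge2$, and place the counters at the leaves of a complete binary tree. Leaves have height 0. The left and right children of $v$ are $v0$ and $v1$.

Call $v$ *occupied*, and put $c_v=1$, if some leaf $j$ of its subtree has $r_j>0$. Otherwise put $c_v=0$. Let $n_\ell$ be the number of occupied nodes of height $\ell$, and let $n_{-1}=S$. Put

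$$q_j=(r_j-1)^+\ \text{ at a leaf},\qquad q_v=c_{v0}\wedge c_{v1}\ \text{ at an internal node}.$$

An internal node with $q_v=1$ is a *fork*. For a node $v$ of height $\ell$, define

$$P_v=n_\ell+\sum_{u}q_u,\qquad p_v=\big(\min(P_v,K)+q_v-K\big)^+, \tag{4}$$

where $u$ runs over the nodes of height $\ell$ to the left of $v$. All these functions are counters, and $p_v\le q_v$.

For a leaf $j$, let $d_j$ be the disjunction of the $p_v$ over the internal nodes $v$ that have $j$ in their right subtree. The *remainder* at $j$ is the counter

$$r'_j=p_j+c_jd_j .$$

For example, take $K=2$ and $r=(1,1,1,0)$. The forks are the root, with $p_v=0$, and its left child, with $p_v=1$. Thus $r'=(0,1,0,0)$.

**Lemma 2** *We have $r'_j\le r_j$ and $\sum_j r'_j=(S-K)^+$. For $t\ge1$,*

$$[r'_j\ge t]=[p_j\ge t]\vee\big([r_j\ge t]\wedge d_j\big)=[r_j\ge t]\wedge\big([p_j\ge t]\vee d_j\big). \tag{5}$$

*Proof:* At a leaf $c_j+q_j=r_j$, and at an internal node $c_v+q_v=c_{v0}+c_{v1}$. Hence the $q_v$ of height $\ell$ sum to $n_{\ell-1}-n_\ell$. By (4),

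$$p_v=(P_v+q_v-K)^+-(P_v-K)^+ .$$

Summing from left to right at height $\ell$ gives $(n_{\ell-1}-K)^+-(n_\ell-K)^+$. Since $n_h\le1\le K$, summing over all heights gives

$$\sum_v p_v=(S-K)^+ . \tag{6}$$

Suppose $p_v=1$ at an internal node of height $\ell$. Then $n_{\ell-1}\ge P_v+q_v>K$. Every node $u$ of smaller height therefore has $P_u>K$, so that

$$p_u=q_u\quad\text{for all $u$ of height less than }\ell. \tag{7}$$

In particular $d_j=1$ implies $p_j=q_j$, and hence $r'_j=r_j$. If $d_j=0$, then $r'_j=p_j\le r_j$. This proves (5) and $r'_j\le r_j$.

For an occupied leaf $j$ other than the leftmost, let $v(j)$ be the lowest common ancestor of $j$ and the preceding occupied leaf. This is a bijection onto the forks. Its inverse takes a fork to the leftmost occupied leaf of its right subtree. Moreover, $v(j)$ is the lowest fork with $j$ in its right subtree, so (7) gives $d_j=p_{v(j)}$. The leftmost occupied leaf lies in the right subtree of no fork and has $d_j=0$. Thus $\sum_jc_jd_j$ is the sum of the $p_v$ over the internal nodes, and (6) completes the proof. □

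An *absorber of capacity $K$* is a program that names the digits of $\min(S,K)$ and supplies formulas for the remainders. The remainders themselves are not named.

**Lemma 3** *An absorber can be built in either of the following ways.*

(a) *It has $O(K^3h^3)$ new variables. If the $r_j$ have DNF size at most $A$, then the new variables and the remainders have DNF size $(AKL)^{O(1)}$.*

(b) *It has $O(L+K^4)$ new variables. If the $r_j$ have two-sided size at most $A$, then the new variables have two-sided size $A(KL)^{O(1)}$, and the remainders have two-sided size $O(AK^3h)$.*

*Proof:* To *store* counters $g_u$, given at all nodes of one height, means to apply Lemma 1 to them with the functions $c_u$. Fix a height $\ell$. If $n_\ell\le K$, then at most $K$ nodes are occupied at each height from $\ell$ upward, so storage at those heights is exact at occupied nodes.

*Upward pass.* Let counters $\phi_v$ of range $K$ be given at height $\ell$, vanishing at unoccupied nodes. Start with $g_v=\phi_v$. At each height, store the $g_u$ and put $G_u=c_u\hat g_u$. At the next height put $g_u=\min(K,G_{u0}+G_{u1})$. By induction,

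$$G_u\ge\min\Big(K,\sum_{v\text{ in the subtree of }u}\phi_v\Big),\qquad\text{with equality if }n_\ell\le K .$$

If $\phi_v\ge c_v$ for all $v$, equality holds at the root even when $n_\ell>K$, since both sides are then $K$. Taking $\phi_v=c_v$ therefore yields $\min(K,n_\ell)$ for every $x$. Taking $\ell=0$ and $\phi_j=r_j$ yields $\min(K,S)$, whose digits we name.

*Downward pass.* Let the $G_u$ come from the upward pass with $\phi_v=q_v$. Start afresh at the root with $g=\min(K,n_\ell)$. At each height down to $\ell$, store the $g_u$, and define the values for the next height by

$$g_{u0}=\hat g_u,\qquad g_{u1}=\min(K,\hat g_u+G_{u0}).$$

The parent of an occupied node is occupied. So by induction every occupied $u$ satisfies

$$\hat g_u\ge\min\Big(K,\;n_\ell+\sum_v q_v\Big),$$

where $v$ runs over the nodes of height $\ell$ to the left of the subtree of $u$. Equality holds if $n_\ell\le K$. If $n_\ell>K$, the tables may be overloaded, but both sides are $K$ and equality holds again. Consequently

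$$p_v=(\hat g_v+q_v-K)^+ \tag{8}$$

at every occupied node of height $\ell$. At an unoccupied node both sides of (8) are 0.

Over all $\ell$ there are $O(h)$ passes, each using Lemma 1 at most $h+1$ times. This makes $O(h^2KT)=O(K^3h^3)$ new variables. Sizes do not accumulate along a pass, because the size of $\hat g_u$ does not depend on that of $g_u$.

For (a), the $c_v$ and $G_v$ have DNF size at most $LA$, and every stored counter has DNF size at most $(K+1)(LA)^2$. The claim follows from (2), (3), (5) and (8).

For (b), we also name the $c_j$ at the leaves before the passes, and the $p_v$ at the internal nodes afterwards. This adds fewer than $2L$ variables. Since $K^3h^3\le K^4+h^{12}$ and $h^{12}=O(L)$, the total is $O(L+K^4)$.

Now each $c_v$ is a single disjunction of at most $L$ variables. Every stored counter has two-sided size at most $A$ or $(KL)^{O(1)}$. By (3) and (8), all new variables have two-sided size $A(KL)^{O(1)}$. At a leaf, (2) and (8) bound the two-sided size of $p_j$ by $(B+1)AT$. Finally, $d_j$ is a single disjunction of at most $h\le T$ variables. Using the first form of (5) for the DNF and the second for the CNF bounds the two-sided size of $r'_j$ by $(B+2)AT=O(AK^3h)$. □

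We next run absorbers side by side. Given a partition of $n$ counters into classes, a *layer* applies an absorber of capacity $K$ to each nonempty class and replaces every counter by its remainder. The sum of the counters drops by exactly the sum of the absorbed amounts, whose digits are named.

**Lemma 4** *Let $1\le\kappa\le n$, and let the positive integers $N$ and $D\ge2$ satisfy*

$$\frac{3n}{\kappa}\Big(\frac{4\kappa}{N}\Big)^{D/2}\le\frac12 . \tag{9}$$

*There are $D$ partitions of $\{1,\ldots,n\}$, each into at most $N$ classes, with the following property. If their layers are applied in turn to counters of range $B\le K$ with sum $S$, then the final counters have sum at most $2BS/K$ whenever $S\le\kappa$.*

*Proof:* In each partition, assign the indices to $N$ classes independently and uniformly. Suppose a set of $i\le\kappa$ indices meets fewer than $i/2$ classes. Then more than half of its members fall into a class already used by an earlier member. This has probability at most $2^i(i/N)^{i/2}=(4i/N)^{i/2}$. The probability that it happens for some set in all $D$ partitions is at most

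$$\sum_{1\le i\le\kappa}\Big(\frac{3n}{i}\Big(\frac{4i}{N}\Big)^{D/2}\Big)^{i}\le\sum_{1\le i\le\kappa}2^{-i}<1 .$$

So we can fix partitions such that every set $X$ of at most $\kappa$ indices meets at least $|X|/2$ classes of one of them.

Take $x$ with $S\le\kappa$, and let $X$ index the final counters that are positive. Then $|X|\le\kappa$. No layer increases a counter, so in every layer each class meeting $X$ had a positive remainder. By Lemma 2 it absorbed exactly $K$. Hence $K|X|/2\le S$, and the final sum is at most $B|X|\le2BS/K$. □

We call these $D$ layers a *round*. Lemmas 1–4 give our first conversion.

**Theorem 2** *For every $\varepsilon>0$ there is a constant $C$ such that every rule (1) has a Horn conversion with at most $m^C$ clauses and at most $Ckm^\varepsilon$ new variables.*

*Proof:* We may assume that $\varepsilon\le1$. We may also assume that $m$ is large in terms of $\varepsilon$, since otherwise the CNF without new variables will do. Start with the counters $x_1,\ldots,x_m$, and take

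$$B=1,\quad \kappa=k,\quad K=\lceil m^{\varepsilon/5}\rceil,\quad N=4kK,\quad D=\lceil20/\varepsilon\rceil .$$

Then $K^{-D/2}\le m^{-2}$, so (9) holds. Perform $D$ rounds with absorbers of type (a). When $|x|\le k$, each round multiplies the sum by at most $2/K\le K^{-1/2}$. The final sum is then at most $k/m^2<1$, so the absorbed amounts add up to $|x|$.

There are at most $H=D^2N$ absorbers, and they use $O(HK^3\log^3m)=O_\varepsilon(km^\varepsilon)$ new variables. Each layer replaces a size bound $A$ by $(AKm)^{O(1)}$. There are only $D^2$ layers, so all DNF sizes are $m^{O_\varepsilon(1)}$.

Add the absorbed amounts along a balanced binary tree, naming the digits of each partial sum. By (2), this takes $O(HK\log H)=O_\varepsilon(km^\varepsilon)$ variables of DNF size at most $HK+1$. The $k$th digit of the total agrees with $[\,|x|\ge k\,]$ when $|x|\le k$, and therefore everywhere. □

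Since $\binom mk\ge(m/k)^k$, Theorem 1 shows that $m^C$ clauses require $s+1\ge(1-\theta)k/C$ when $k\le m^\theta$. So in this range Theorem 2 is optimal apart from the factor $m^\varepsilon$.

## 4 Conversion of Rules with Any Threshold

For $k$ near $m/2$, we reduce the problem to counting a few ones in one list and a few zeros in another. We first treat such a sparse list. Throughout this section, $B$ is an integer larger than a suitable absolute constant, and all implied constants are absolute.

**Lemma 5** *Let $n\ge B^6$, and let $r_1,\ldots,r_n$ be counters of range $B$ and two-sided size at most $A$, with sum $S$. There is a program of $O(n\log\log n)$ variables, each of two-sided size $An^{O(1)}$, which contains a set of at most $n$ variables whose sum is $S$ whenever $S\le n/B^6$.*

*Proof:* Put $\rho_0=B^6$ and $\rho_{i+1}=\rho_i^{32/31}$. For each $\rho=\rho_i\le n$ in turn, perform a round with absorbers of type (b) and

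$$\kappa=n/\rho,\quad K=\lfloor\rho^{1/5}\rfloor\ge B,\quad N=\lceil n/K^4\rceil,\quad D=12 .$$

The left side of (9) is at most $3\cdot4^6\rho^{-1/5}\le1/2$. Also

$$2B/K\le4\rho^{1/6-1/5}\le\rho^{-1/31}.$$

So a sum at most $n/\rho_i$ before the round is at most $n/\rho_{i+1}$ after it. If $S\le n/B^6$, the final sum is less than 1, and the named digits of the absorbed amounts add up to $S$.

We have $NK^4\le2n$. A round therefore has at most $12NK\le24n/K^3$ absorbed digits. For large $B$, the capacity $K$ at least doubles from one round to the next, so there are at most $n$ such digits in all. By Lemma 3(b), a layer uses $O(n+NK^4)=O(n)$ new variables, and there are $O(\log\log n)$ layers.

Each layer multiplies the two-sided size of the counters by $O(K^3\log n)$. The numbers $\log\rho_i$ form a geometric progression, so the product of the $\rho_i$ used is at most $n^{32}$. The total growth is thus at most $n^{O(1)}(\log n)^{O(\log\log n)}=n^{O(1)}$. Lemma 3(b) now gives the bound for the new variables. □

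The next lemma produces the two sparse lists.

**Lemma 6** *Let $\gamma$ be a sufficiently large even integer, and let $m$ be a multiple of $\gamma^3$. There are nondecreasing Boolean functions $\alpha_i,\beta_i$ $(1\le i\le m/2)$, each depending on at most $\gamma^5$ antecedents, such that $\sum\alpha_i+\sum\beta_i=|x|$ for all $x$, and*

$$\sum\alpha_i+\sum(1-\beta_i)\le 2m/\gamma\qquad\text{when }|x|\in\{m/2-1,\,m/2\}. \tag{10}$$

*Proof:* Split the antecedents into rows of length $\gamma^3$, and replace each row by the digits of its sum. The resulting $m$ functions take at most $(\gamma^3+1)^{m/\gamma^3}$ patterns of values. Permute these functions at random and split them into groups of length $\gamma^2$.

For a group with sum $\sigma$, let the digits $[\sigma\ge t]$ with $t>\gamma^2/2$ be $\alpha$'s, and let the other digits be $\beta$'s. Only (10) needs proof. Its left side is

$$Y=\sum_{\text{groups}}|\sigma-\gamma^2/2| .$$

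Fix a pattern with $m/2-1$ or $m/2$ ones. Each $\sigma$ is hypergeometric, with standard deviation at most $\gamma/2$ and mean within $\gamma^2/m$ of $\gamma^2/2$. Hence $\mathbb EY\le m/(2\gamma)+1$.

A transposition changes $Y$ by at most 2. For such a function of a random permutation of $m$ objects, Azuma's inequality gives $\Pr(Y\ge\mathbb EY+\tau)\le\exp(-\tau^2/(8m))$; see [15]. Thus $Y>2m/\gamma$ has probability at most $\exp(-m/(32\gamma^2))$. For large $\gamma$, this bound times the number of patterns is less than 1. So one permutation works for all these patterns. □

**Lemma 7** *Let $\gamma=4B^7$, $m\ge\gamma^3$ and $1\le k\le m$. There is a program of $O((m/B)\log\log m)$ variables, each of DNF size $2^{B\gamma^5}m^{O(1)}$, together with a set $Z$ of at most $3m/B$ of its variables and an integer $k'$, such that $|x|\ge k$ exactly when at least $k'$ members of $Z$ are true.*

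*Proof:* Choose a multiple $\bar m$ of $\gamma^3$ between $2m$ and $3m$. It is enough to treat $\bar m$ antecedents with threshold $\bar m/2$. Afterwards we set $\bar m/2-k$ of the added antecedents to 1 and the others to 0, which does not increase any DNF size.

Apply Lemma 6, and put $n=\bar m/(2B)\ge B^6$. The right side of (10) is then $n/B^6$. Add the $\alpha_i$ in blocks of $B$ to obtain $n$ counters of range $B$. Each depends on at most $B\gamma^5$ antecedents, so its two-sided size is at most $2^{B\gamma^5}$. Lemma 5 gives variables $z_1,\ldots,z_a$, with $a\le n$, such that

$$\sum z_j=\sum\alpha_i\qquad\text{whenever }\sum\alpha_i\le n/B^6 .$$

Do the same for the duals $\beta_i^*$, and dualize the resulting program. Lemma 5 bounds two-sided sizes, so the dual program obeys the same bound. It has variables $z'_1,\ldots,z'_b$, with $b\le n$, such that

$$\sum(1-z'_j)=\sum(1-\beta_i)\qquad\text{whenever }\sum(1-\beta_i)\le n/B^6 .$$

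By (10), both identities hold when $|x|$ is $\bar m/2-1$ or $\bar m/2$. On these two levels,

$$|x|-\bar m/2=\sum\alpha_i-\sum(1-\beta_i)=\sum z_j+\sum z'_j-b .$$

The function $[\sum z_j+\sum z'_j\ge b]$ is nondecreasing, so it equals $[\,|x|\ge\bar m/2\,]$ everywhere. Take $k'=b$, and note that $a+b\le2n\le3m/B$. □

Repeating this reduction gives the second conversion.

**Theorem 3** *For $\log m\le w\le m$, every rule (1) has a Horn conversion with $2^{O(w)}$ clauses and $O(m/w^{1/40})$ new variables. In particular, it has one with $m^{O(1)}$ clauses and $O(m/(\log m)^{1/40})$ new variables.*

*Proof:* If $w$ is bounded, then so is $m$, and no new variables are needed. Otherwise take $B=\lfloor(w/4^5)^{1/36}\rfloor$ and $\gamma=4B^7$, so that $B\gamma^5\le w$.

Apply Lemma 7, regard the members of $Z$ as the antecedents of a new rule with threshold $k'$, and repeat. Stop as soon as fewer than $\gamma^3$ antecedents remain. The last threshold function has DNF size at most $2^{\gamma^3}\le2^w$.

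Every new variable has DNF size $2^wm^{O(1)}=2^{O(w)}$. The number of antecedents falls by a factor of at least $B/3$ at each step, and $\log\log m\le\log w$. So the total number of new variables is

$$O\Big(\frac mB\log\log m\Big)=O\Big(\frac{m\log w}{w^{1/36}}\Big)=O\Big(\frac m{w^{1/40}}\Big).\qquad\square$$

Let $M$ be the least number of clauses in a Horn conversion for $k=\lceil m/2\rceil$ with at most $s$ new variables, where $1\le s\le m$. Theorems 1 and 3, together with the bound $M\le 2^m$, give

$$\Omega(m/s)\le\log M\le O\big((m/s)^{40}+\log m\big).$$

A program can also be read as a circuit. Theorem 3 then shows that majority has monotone circuits of polynomial size with only $o(m)$ OR gates, when fan-in is unbounded.

## 5 Future Work

We have not optimized the exponent $1/40$. By Theorem 1 it cannot exceed 1, and we do not know whether $O(m/\log m)$ new variables are enough for polynomial length. It is also open whether the factor $m^\varepsilon$ in Theorem 2 can be replaced by a power of $\log m$, and whether $k$ can be replaced there by $m-k+1$.

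Our conversions are Horn, so unit propagation detects every violation of the rule. We have not shown that it fixes the remaining antecedents to false when $y$ is false and $k-1$ of them are true. It would be useful to obtain this stronger property, or a nearly linear number of clauses, with equally few new variables.
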